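\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{input:}}
\algrenewcommand\algorithmicensure{\textbf{output:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\bigO}{\mathcal O}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{On the polylogarithmic complexity of generalized Newton splitting\\
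with spectral decay and random eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a strongly convex quadratic plus a closed convex regularizer
using the two operations of ADMM, shifted linear solves and proximal steps.
Suppose the quadratic is rotated uniformly at random relative to the regularizer,
and its spectrum decays without cliffs, for example polynomially or exponentially.
We show that, for every regularizer, a generalized Newton method then reaches accuracy $\epsilon$
with high probability, using a number of linear solves, proximal steps and leading eigenvectors
that is polylogarithmic in the dimension, the condition number and $1/\epsilon$.
The bound holds in every finite dimension and at every accuracy, and it needs no separability or sparsity.
Without the rotation, every deterministic method needs polynomially many proximal steps
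in the worst case on power-law spectra.
The main tool is a non-asymptotic cavity lemma for randomly rotated convex programs.
\end{abstract}

\section{Introduction}

ADMM splits a regularized least-squares problem into a ridge regression and a proximal step.
Randomized numerical linear algebra has made the first of these cheap.
When the Hessian has a decaying spectrum, Nystr\"om preconditioning solves a ridge regression
in a number of iterations that does not depend on the condition number $\kappa$ \citep{FTU},
and NysADMM places this solver inside ADMM \citep{ZFU}.
The condition number survives in the outer loop, however.
With the best fixed penalty, the worst-case bound for ADMM is
$\bigO(\sqrt\kappa\log(1/\epsilon))$ iterations \citep{GB}.
Spectral decay makes $\kappa$ large, so the property that speeds up each iteration
also degrades the bound on their number.

\citet{FDSU} analyze NysADMM and its relatives in their GeNI-ADMM framework.
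They identify two conditions under which a Newton step is better than a gradient step:
the spectrum should decay, and the eigenvectors should be incoherent with the solution.
Under these conditions they obtain a better constant in an $\bigO(1/t)$ bound.
This suggests a larger question.
\emph{Can decay and incoherence make a composite problem almost as cheap as a ridge regression,
whatever the regularizer?}

We answer yes when incoherence is modeled by a uniformly random rotation of the quadratic.
For eigenvalues $\lambda_j=j^{-s}$ in dimension $d$, with $s\ge1$ fixed, our method needs
$\mathrm{polylog}(d/\epsilon)$ linear solves, proximal steps and leading eigenvectors.
The worst-case bound for ADMM on the same spectrum is $d^{s/2}\log(1/\epsilon)$.
The regularizer may be an $\ell_1$ or nuclear norm, a total variation penalty,
the indicator of the psd cone, or any other proper closed convex function.

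The method uses the oracles of ADMM and a low-rank-plus-identity metric, as in sketch-and-solve ADMM,
but it keeps its whole history in a growing sketch.
We make no claim about plain ADMM.
The exponents of the logarithms are large, so the result is a complexity bound and not yet a practical solver.

\subsection{Contributions}
\begin{enumerate}
\item For a randomly rotated quadratic with $\lambda_i\le\chi(j/i)^s\lambda_j$ for all $i\le j$,
and any closed convex regularizer, we give a method whose oracle cost is polynomial in
$\chi s\log(d\kappa/\epsilon)$ (Theorem~\ref{thm:main}).
It extends to rotated losses whose Hessian stays within a constant factor of such a matrix.
\item We show that the rotation cannot be dropped.
For $\lambda_j=j^{-s}$, deterministic methods need $\Omega(d^{s/(s+2)})$ proximal steps in the worst case
(Proposition~\ref{prop:lower}).
\item We prove a finite-dimensional form of the cavity prediction from statistical physics
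(Lemma~\ref{lem:cavity}).
Dimension, conditioning and accuracy enter only through a polynomial factor in a failure probability.
\end{enumerate}

\subsection{Roadmap}
Section~\ref{sec:problem} states the problem.
Section~\ref{sec:method} presents the method and related work,
and Section~\ref{sec:prelim} collects preliminaries and assumptions.
Section~\ref{sec:main} proves the main theorem, which Section~\ref{sec:apps} applies.
The appendix proves the cavity lemma and the lower bound.

\subsection{Notation and preliminaries}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_H^2=x^THx$,
and $\prox_g(y)=\argmin_z g(z)+\frac12\|z-y\|^2$.
A Haar matrix is uniformly distributed on the orthogonal group.
The letters $C$ and $c$ denote positive absolute constants that may change from line to line.
All computations are in exact arithmetic.

\section{Problem statement}\label{sec:problem}

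We wish to solve
\begin{equation}\label{eq:prob}
\underset{x\in\R^d}{\text{minimize}}\quad f(x)+g(x),\qquad f(x)=\tfrac12x^THx-b^Tx .
\end{equation}
Here $g$ is proper, closed and convex, and $H$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$.
Let $\kappa=\lambda_1/\lambda_d$ and let $x^\star$ be the solution.
An iteration of ADMM uses one \emph{ridge solve} $y\mapsto(H+\rho I)^{-1}y$
and one \emph{proximal step} $y\mapsto\prox_{tg}(y)$.
We count these operations, together with the number of leading eigenvectors of $H$ supplied at the start.
The goal is a point within $\epsilon R$ of $x^\star$, where $0<\epsilon<1$ and $R>0$ is any fixed number with
\[
R\ge\|b\|/\lambda_1+\|\prox_{g/\lambda_1}(0)\|.
\]
One proximal gradient step turns such a point into one with suboptimality at most $\lambda_1\epsilon^2R^2/2$.

\paragraph{Normalization.}
After rescaling, $\lambda_1=R=1$.
Let $\kappa^{-1}I\preceq\Theta\preceq I$, and let $z$ minimize $\frac12z^T\Theta z-b^Tz+g(z)$.
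At $z_0=\prox_g(0)$ this objective has the subgradient $(\Theta-I)z_0-b$, whose norm is at most one.
Hence $\|z-z_0\|\le\kappa$ and
\begin{equation}\label{eq:apriori}
\|z\|\le2\kappa,\qquad\|\Theta z-b\|\le3\kappa .
\end{equation}

\paragraph{Smoothing.}
We replace $g$ by its Moreau envelope $\bar g(x)=\min_z g(z)+\frac{L_g}2\|z-x\|^2$
with $L_g=9\kappa^3/\epsilon^2$.
A proximal step for $\bar g$ costs one proximal step for $g$.
Also $\|\prox_{\bar g}(0)\|\le\|\prox_g(0)\|$, so \eqref{eq:apriori} still holds.
Let $\bar x$ be the new solution, $\bar q=-\nabla f(\bar x)$ and $q=-\nabla f(x^\star)$.
Since $\bar q\in\partial g(\bar x-\bar q/L_g)$, monotonicity of $\partial g$ gives
\[
\kappa^{-1}\|\bar x-x^\star\|^2\le\langle q-\bar q,\bar q\rangle/L_g\le\|q\|^2/(4L_g),
\]
and so $\|\bar x-x^\star\|\le\epsilon/2$.
In the algorithm and its analysis, $g$ and $x^\star$ therefore refer to the smoothed problem,
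and the target accuracy is $\epsilon/2$.

\section{Rational sketch-and-solve}\label{sec:method}

The method maintains a subspace $W$ that contains $b$.
Let the columns of $V$ be an orthonormal basis of $W$, and let $P=I-VV^T$.
For two penalties $\rho$ and $\gamma$, define the approximate Hessian
\[
\Theta_{\rho,\gamma}=V\hat H_\rho V^T+\gamma P,\qquad
\hat H_\rho=\bigl(V^T(H+\rho I)^{-1}V\bigr)^{-1}-\rho I,
\]
and the generalized Newton step
\begin{equation}\label{eq:step}
z_{\rho,\gamma}=\argmin_z\ \tfrac12z^T\Theta_{\rho,\gamma}z-b^Tz+g(z).
\end{equation}
By the Schur complement formula,
\begin{equation}\label{eq:schur}
w^T\hat H_\rho w=\min_{u\in W^\perp}\|Vw+u\|_H^2+\rho\|u\|^2 .
\end{equation}
Thus \eqref{eq:step} enforces the ADMM constraint $x=z$ exactly on $W$.
On $W^\perp$ it replaces the constraint by the penalties $\frac\rho2\|Px\|^2$ and $\frac\gamma2\|Pz\|^2$.

Each round tries all pairs of penalties from the grid
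\[
\cG=\bigl(\{1,\tfrac12,\tfrac14,\dots\}\cap[\kappa^{-1},1]\bigr)\cup\{\kappa^{-1}\}
\]
and adds the results to $W$.
The grid meets $[t,2t]$ for every $t\in[\kappa^{-1},1]$.
A poor pair of penalties can only enlarge $W$, so $\Theta_{\rho,\gamma}$ need not dominate $H$.

\begin{algorithm}[ht]
\caption{Rational sketch-and-solve}\label{alg}
\begin{algorithmic}
\Require number of rounds $T$, initial rank $N$, tolerance $\eta$
\State $W^0=\spn\{b,\text{ the $N$ leading eigenvectors of }H\}$, or $W^0=\R^d$ if $d<4N$
\For{$k=0,\dots,T-1$}
\State for each $(\rho,\gamma)\in\cG^2$, compute $\tilde z_{\rho,\gamma}$ within $\eta$ of \eqref{eq:step}
for $W=W^k$, as in Lemma~\ref{lem:inner}
\State $W^{k+1}=W^k+\sum_{\rho\in\cG}(H+\rho I)^{-1}W^k+\spn\{\tilde z_{\rho,\gamma}:(\rho,\gamma)\in\cG^2\}$
\EndFor
\Ensure $\tilde z_{1,1}$ for $W=W^T$
\end{algorithmic}
\end{algorithm}

\subsection{Related work}

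The closest work concerns vector approximate message passing (VAMP) \citep{RSF},
which can be read as Peaceman--Rachford splitting with two adaptive penalties \citep{Manoel}.
Its state evolution describes a fixed number of iterations as $d\to\infty$ under rotational invariance,
and it extends to non-separable denoisers \citep{Fletcher}.
\citet{GAK} and \citet{TYR} use VAMP to characterize convex estimators in this limit.
Our use of two penalties, and the picture of two orthogonal random fields in Lemma~\ref{lem:cavity},
come from this literature and from \citet{OW}.
Those results do not give an oracle bound in finite dimension
when $\kappa$ grows with $d$ and $\epsilon$ is arbitrarily small.
To our knowledge, no polylogarithmic bound of this kind has been published for general $g$.

Restricted strong convexity gives fast convergence up to statistical error
for structured signals \citep{ANW,ORS}.
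Probabilistic analyses of first-order methods give high-accuracy bounds that are polynomial in the dimension
for matrix games and linear programs \citep{AS,Xiong}.
\citet{KOS} exploit spectral decay in the worst case by growing a low-rank model,
with a number of matrix-vector products polynomial in $1/\epsilon$.
Table~\ref{tab} compares the guarantees.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Regularizer & Data & Guarantee\\
\midrule
\citet{GB} & convex & worst case & $\bigO(\sqrt\kappa\log(1/\epsilon))$\\
\citet{FDSU} & convex & worst case & $\bigO(1/t)$, or linear depending on $\kappa$\\
\citet{GAK} & separable & rotationally invariant & limit $d\to\infty$\\
\citet{ORS} & constraint & isotropic random design & up to statistical error\\
\textbf{This work} & convex & random rotation, no cliffs & $\mathrm{polylog}(d\kappa/\epsilon)$\\
\bottomrule
\end{tabular}
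\caption{Guarantees for problem \eqref{eq:prob}. The data models differ between rows.}\label{tab}
\end{table}

We also borrow several tools.
The subspace update is a rational Krylov step \citep{Ruhe}.
The reduction of a proximal step in a low-rank metric to a small system appears in \citet{BFO},
and the ellipsoid method for fixed points in \citet{STW}.
The Kac--Rice method has been applied to statistical optimization problems by \citet{FMM} and \citet{AMS}.
Our expected determinant uses the orthogonality of Haar minors, as in finite free probability \citep{MSS}.

\section{Technical preliminaries and assumptions}\label{sec:prelim}

Fix a subspace $W\ni b$.
Let $B=PHP$, viewed as an operator on $W^\perp$, and put
\[
\xi=Px^\star,\qquad\pi=P\nabla f(x^\star)=PHx^\star,\qquad
\cS=PHW,\qquad\cS_\rho=(B+\rho I)^{-1}\cS,\qquad\cS_\infty=\cS .
\]
The vectors $\xi$ and $\pi$ are the parts of the primal and dual solutions that $W$ misses.
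They satisfy $\pi-B\xi\in\cS$.
We call $r=\dim\cS$ the \emph{defect} of $W$.

The first lemma shows that a step is cheap when $W$ is small.

\begin{lemma}[Cost of a step]\label{lem:inner}
For $\rho,\gamma\in\cG$ and $\eta\le\frac12$, a point within $\eta$ of $z_{\rho,\gamma}$ can be computed
deterministically from $V$, $\hat H_\rho$ and $b$ with $\bigO((\dim W)^2\log(\kappa/\eta))$ proximal steps.
\end{lemma}

\begin{proof}
By \eqref{eq:schur}, $\kappa^{-1}I\preceq\hat H_\rho\preceq I$.
Let $z(y)=\prox_{g/\gamma}(Vy)$ and $\hat f(w)=\frac12w^T\hat H_\rho w-b^TVw$.
The Peaceman--Rachford map
\[
F(y)=(2\prox_{\hat f/\gamma}-I)\bigl(2V^Tz(y)-y\bigr)
\]
is a nonexpansive map followed by a $(1-\kappa^{-1})$-contraction.
Its fixed point $y^\star$ satisfies $z(y^\star)=z_{\rho,\gamma}$,
and $\|y^\star\|\le5\kappa^2$ by \eqref{eq:apriori}.

If $\|y-F(y)\|\le\eta/\kappa$, then $\|z(y)-z_{\rho,\gamma}\|\le\|y-y^\star\|\le\eta$.
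Otherwise, since $2\langle y-F(y),y-y^\star\rangle\ge\|y-F(y)\|^2$,
the halfspace $\{y':\langle y-F(y),y'-y\rangle\le0\}$ contains the ball of radius $\eta/(2\kappa)$ around $y^\star$.
The ellipsoid method, started from the ball of radius $6\kappa^2$, therefore stops within the stated number of steps.
\end{proof}

The second lemma compares a step with the solution.

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $z=z_{\rho,\gamma}$.
Define $x$ by $(I-P)x=(I-P)z$ and $P(H+\rho I)x=0$, and put $u=Px$ and $v=Pz$.
Then $u\in\cS_\rho$, and
\begin{gather}
\|x^\star-x\|_H^2+\rho\|u\|^2+\gamma\|v\|^2
\le\langle u,\rho\xi-\pi\rangle+\langle v,\gamma\xi+\pi\rangle,\label{eq:energy}\\
\|x^\star-x\|_H^2\ge\|\pi+\rho u\|_{B^{-1}}^2 .\label{eq:diss}
\end{gather}
\end{lemma}

\begin{proof}
The definition of $x$ gives $(B+\rho I)u=-PH(I-P)z$, so $u\in\cS_\rho$.
It also gives $PH(x^\star-x)=\pi+\rho u$.
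For $y\in W^\perp$ we then have $\langle\pi+\rho u,y\rangle\le\|x^\star-x\|_H\|y\|_B$,
which proves \eqref{eq:diss}.

By \eqref{eq:schur}, $\Theta_{\rho,\gamma}z=(I-P)Hx+\gamma v=Hx+\rho u+\gamma v$.
Monotonicity of $\nabla g$ yields
\[
0\le\langle-H(x^\star-x)+\rho u+\gamma v,\ x^\star-z\rangle
=-\|x^\star-x\|_H^2-\langle\pi+\rho u,u-v\rangle+\langle\rho u+\gamma v,\xi-v\rangle .
\]
Expanding the right side gives \eqref{eq:energy}.
\end{proof}

The third lemma describes the subspace update.
Write $W=W^k$, and let $P'$ be the orthogonal projector onto $W^{k+1}\cap W^\perp$.

\begin{lemma}[Rational update]\label{lem:update}
A round increases the dimension by at most $|\cG|r+|\cG|^2$ and the defect by at most $|\cG|^2$.
Moreover, $\cS_\rho\subset W^{k+1}$ for $\rho\in\cG$, and
\begin{equation}\label{eq:closure}
\|P'\sigma\|\ge\tfrac{\sqrt3}2\|\sigma\|\qquad\text{for all }\rho\in[0,\infty]\text{ and }\sigma\in\cS_\rho .
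\end{equation}
\end{lemma}

\begin{proof}
We have $(H+\rho I)^{-1}W=\{x:P(H+\rho I)x=0\}$, so $P(H+\rho I)^{-1}W=\cS_\rho$.
This gives the inclusion and the dimension bound.
The space $W'=W+\sum_{\rho\in\cG}(H+\rho I)^{-1}W$ satisfies $HW'\subset W'+HW$, so its defect is at most $r$.
Each further vector adds at most one to the defect.

For $\rho\le1$, choose $\rho'\in\cG\cap[\rho,2\rho]$, or $\rho'=\kappa^{-1}$ if $\rho<\kappa^{-1}$,
and let $M=(B+\rho I)(B+\rho'I)^{-1}$.
For $\rho>1$, choose $\rho'=1$ and $M=(B/\rho+I)(B+I)^{-1}$.
In each case $M\sigma\in\cS_{\rho'}$ and $\frac12I\preceq M\preceq I$.
Thus $\|\sigma-P'\sigma\|\le\|\sigma-M\sigma\|\le\|\sigma\|/2$, which gives \eqref{eq:closure}.
\end{proof}

\subsection{Assumptions}

\begin{assumption}[Random rotation]\label{as:haar}
$H=Q^TDQ$ and $b=Q^Tb_0$, where $Q$ is Haar and $D=\diag(\lambda_1,\dots,\lambda_d)$, $b_0$ and $g$ are fixed.
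The leading eigenvectors of $H$ are the first rows of $Q$.
\end{assumption}

Equivalently, $f(x)=f_0(Qx)$ with $f_0(y)=\frac12y^TDy-b_0^Ty$.
An adversary chooses $f_0$ and $g$, and only their relative orientation is random.

\begin{assumption}[No cliffs]\label{as:decay}
There are $\chi,s\ge1$ such that $\lambda_i\le\chi(j/i)^s\lambda_j$ for all $i\le j$.
We write $\Gamma=\chi s$.
\end{assumption}

The power law $\lambda_j=j^{-s}$ has $\Gamma=s$.
Exponential decay has $\Gamma=\bigO(\log2\kappa)$, as Section~\ref{sec:apps} shows.

Each assumption enters the proof through one lemma.
The first is the conditioning argument used for VAMP \citep{RSF}.
Let $\cF^k$ be the $\sigma$-field generated by $W^j$ and the restriction of $Q$ to $W^j$, for $j\le k$.

\begin{lemma}[The unexplored rotation is Haar]\label{lem:cond}
Under Assumption~\ref{as:haar}, the exact and computed steps of round $k$ are $\cF^k$-measurable.
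Given $\cF^k$, the matrix $Q$ is uniform among the orthogonal matrices with the observed restriction to $W^k$.
\end{lemma}

\begin{proof}
The vector $b$ and the matrix $V^T(H+\rho I)^{-1}V=(QV)^T(D+\rho I)^{-1}QV$ are $\cF^k$-measurable.
This proves the first claim.

Suppose $Q$ is uniform given its restriction to a subspace, and $y$ is a known vector.
By invariance, after we observe $Qy$ or $Q^Ty$,
the matrix $Q$ is uniform given its restriction to the enlarged subspace.
The space $W^0$ is the image of a fixed subspace under $Q^T$.
Passing from $\cF^k$ to $\cF^{k+1}$ reveals only $Q$ on the known vectors $\tilde z_{\rho,\gamma}$
and $Q^T$ on the known spaces $(D+\rho I)^{-1}QW^k$.
The second claim follows by induction.
\end{proof}

Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $B$, where $m=\dim W^\perp$.
For $\rho>0$ define
\[
J=B(B+\rho I)^{-1},\qquad\theta=\frac{\tr J}m,\qquad\tau=\frac{\tr J(I-J)}m,\qquad
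\nu=\min\Bigl\{1,\frac{\mu_1}\rho,\frac\rho{\mu_m}\Bigr\},\qquad\omega=\sqrt{\nu\theta(1-\theta)} .
\]
Here $m\theta$ is the effective dimension of $B$ at level $\rho$,
and $m\tau$ is the rate at which it falls as $\log\rho$ grows.
If $\rho\ge\mu_1$ then $J\preceq\min\{\nu,\frac12\}I$.
If $\rho\le\mu_m$ then $I-J\preceq\min\{\nu,\frac12\}I$.
Otherwise $\nu=1$.
Hence, in all cases,
\begin{equation}\label{eq:elem}
\tau\le\theta(1-\theta),\qquad\|J-\theta I\|\le\nu,\qquad\|J(I-J)\|\le\nu,\qquad
\|J-\theta I\|_F^2\le2m\omega^2 .
\end{equation}

\begin{lemma}[Many eigenvalues at every level]\label{lem:spec}
Let Assumption~\ref{as:decay} hold with $16s\le N\le d/4$.
Suppose $W$ contains the $N$ leading eigenvectors and $\dim W\le N+N/(2s)$.
Then for every $\rho>0$,
\[
\theta(1-\theta)\le100\,\Gamma\tau\qquad\text{and}\qquad\nu N/m\le100\,\Gamma\tau .
\]
\end{lemma}

\begin{proof}
Interlacing gives $\lambda_{\dim W+j}\le\mu_j\le\lambda_{N+j}$.
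Hence $\mu_i\le e\chi\mu_j$ whenever $0\le j-i\le(N+i)/(2s)$.
It follows that the eigenvalues in any block of $\lfloor(N+i)/(4s)\rfloor$ consecutive indices containing $i$
are within a factor $e\chi$ of each other.
This block length is at least $(N+i)/(8s)\ge2$ and at most $m$.

Suppose $\mu_m<\rho\le\mu_1$, and let $i$ be the number of eigenvalues that are at least $\rho$.
Take a block containing $i$ and $i+1$.
Each of its indices contributes at least $1/(4e\chi)$ to $m\tau$, so $m\tau\ge(N+i)/(32e\Gamma)$.
Also $m\theta\le i+2m\tau$, and both claims follow.

If $\rho>\mu_1$, then $\theta\le2\tau$, and the first block gives
$m\tau\ge\sum_j\mu_j/(4\rho)\ge\nu N/(32e\Gamma)$.
If $\rho\le\mu_m$, then $1-\theta\le2\tau$, and the last block gives
$m\tau\ge\sum_j\rho/(4\mu_j)\ge\nu N/(32e\Gamma)$.
\end{proof}

\section{Polylogarithmic complexity of rational sketch-and-solve}\label{sec:main}

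Given a failure probability $\delta\in(0,1)$, set
\begin{equation}\label{eq:params}
K=\frac{200\,d\kappa^3}{\epsilon^2\delta},\qquad\eta=K^{-C_1},\qquad\ell=C_2\log K,\qquad
T=\lceil C_3\Gamma\log K\rceil,\qquad N=\lceil C_4\Gamma T^2|\cG|^3\rceil,
\end{equation}
where $C_1,\dots,C_4$ are large absolute constants, chosen in this order.
The number $\ell$ is used only in the analysis.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:haar} and~\ref{as:decay} hold, let $g$ be any proper closed convex function,
and put $\cL=\log(2d\kappa/(\epsilon\delta))$.
Run Algorithm~\ref{alg} with the preprocessing of Section~\ref{sec:problem} and the parameters \eqref{eq:params}.
With probability at least $1-\delta$, its output is within $\epsilon R$ of the solution of \eqref{eq:prob}.
It performs $\bigO(\Gamma\cL)$ rounds and uses in total
\[
\bigO(\Gamma^3\cL^5)\text{ leading eigenvectors},\qquad
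\bigO(\Gamma^3\cL^6)\text{ ridge solves},\qquad
\bigO(\Gamma^7\cL^{14})\text{ proximal steps},
\]
and $d\cdot\mathrm{poly}(\Gamma\cL)$ further arithmetic operations.
\end{theorem}

The constants do not depend on $g$ or $b_0$.

\subsection{The benefit of random eigenvectors}

Spectral decay alone cannot give Theorem~\ref{thm:main}, even if all linear algebra with $H$ is free.

\begin{proposition}\label{prop:lower}
Let $H=\diag(j^{-s})_{j\le d}$ with $s\ge1$, and let $b$ be the last coordinate vector.
Consider any deterministic method that knows $H$ and $b$, and accesses $g$
through at most $d^{s/(s+2)}/8-2$ proximal steps.
There is a subspace such that, when $g$ is its indicator,
the output is at distance more than $R=1$ from the solution.
\end{proposition}

The proof is in Appendix~\ref{app:lower}.
For power-law spectra, a random rotation thus reduces the proximal complexity from polynomial to polylogarithmic.

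\subsection{Our approach}

We measure progress by how much of the primal-dual solution lies outside the sketch.
Let $G^k$ be the $2\times2$ Gram matrix of $(\xi,\pi)$ for $W=W^k$, and define the Lyapunov function
\[
\cV^k=\log\det(G^k+\eta^2I).
\]
It never increases, because the subspaces are nested.

The left side of \eqref{eq:energy} is large when $\pi+\rho\xi$ is spread over the eigenvectors of $B$.
Then $u$ or $v$ must correlate with the plane spanned by $\xi$ and $\pi$, and $\cV^k$ drops.
The difficulty is that $\xi$ and $\pi$ depend on the whole rotation.
The next lemma removes it.
It finds a nearly orthogonal basis of this plane in which one vector is generic for $f$
and the other is generic for $g$.

\begin{lemma}[Cavity lemma]\label{lem:cavity}
Let $5\le m\le K$ and $0<\eta\le1$.
Let $\Phi:\R^m\times\R^m\to\R$ have a $K$-Lipschitz gradient, and let $\Phi(x,z)-\|x\|^2/(2K)$ be convex.
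For a Haar matrix $O$, put
\[
\xi=\argmin_x\Phi(x,Ox),\qquad\pi=\nabla_x\Phi(\xi,O\xi),
\]
and assume that $\|\xi\|+\|\pi\|\le K$ for every $O$.
Let $\mathcal A_\rho$, for $\rho>0$, and $\mathcal B$ be fixed subsets of the unit sphere, jointly Borel,
each of uniform measure at least $1-\delta_0$.
With probability at least $1-K^C\eta^{-6}\delta_0-e^{-K}$, one of the following holds.
\begin{enumerate}
\item[(a)] $\|(1-t)\pi+t\xi\|\le1/K$ for some $t\in[0,1]$.
\item[(b)] There are $\rho\in[K^{-C},K^C]$ and unit vectors $\hat\alpha\in\mathcal A_\rho$
and $\hat\beta\in O^T\mathcal B$ such that
\[
\Bigl\|\hat\alpha-\frac{\pi+\rho\xi}{\|\pi+\rho\xi\|}\Bigr\|\le\eta,\qquad
|\langle\hat\alpha,\hat\beta\rangle|\le\frac1{\sqrt m},\qquad
\dist(\pi,\spn\{\hat\alpha,\hat\beta\})\le\eta .
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:cavity}.
The exponent $C$ does not depend on $\eta$.
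We apply the lemma afresh in each round, to the part of $Q$ that is still unexplored.
Its errors are then relative to the current residual, so they impose no floor on the accuracy.

\subsection{Sufficient descent}

Assume $d\ge4N$.
The defect of $W^0$ is at most one.
By Lemma~\ref{lem:update}, for all $k\le T$,
\begin{equation}\label{eq:growth}
r\le2T|\cG|^2,\qquad\dim W^k-N\le4T^2|\cG|^3\le N/(2s).
\end{equation}
So Lemma~\ref{lem:spec} applies in every round, and $m\ge2N\ge16\ell$.
Put $\varepsilon_1=\sqrt{(r+\ell)/m}$.
Lemma~\ref{lem:spec} and \eqref{eq:growth} give
\begin{equation}\label{eq:small}
\nu\varepsilon_1^2\le c_0\tau\qquad\text{for all }\rho>0,
\end{equation}
where $c_0=100(2+C_2)/C_4$ can be made as small as we wish.

\begin{lemma}[Sufficient descent]\label{lem:descent}
Let the assumptions of Theorem~\ref{thm:main} hold, with $d\ge4N$ and $k<T$.
Given $\cF^k$, with probability at least $1-1/K$,
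\[
\|\xi\|^2+\|\pi\|^2\le\frac{\epsilon^2}{144\kappa}\qquad\text{or}\qquad\cV^{k+1}\le\cV^k-\frac c\Gamma .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the generic directions.}
For each $\rho>0$, let $\bar\rho$ be the point of $[\mu_m,\mu_1]$ nearest to $\rho$,
and let $\bar\gamma=\rho\theta/(1-\theta)$.
The number $\bar\gamma$ is a weighted average of the $\mu_j$.
Let $\rho'$ and $\gamma$ be the smallest grid points in $[\bar\rho,2\bar\rho]$ and $[\bar\gamma,2\bar\gamma]$.
Put $\mathcal T=\cS_\rho+\cS_{\rho'}$, a space of dimension at most $2r$, with projector $P_{\mathcal T}$.
Let $\mathcal A_\rho$ be the set of unit vectors $\alpha\in W^\perp$ such that
\begin{equation}\label{eq:good}
\begin{gathered}
\|(J-\theta I)\alpha\|\le C\omega,\qquad
|\langle\alpha,(J-\theta I)\alpha\rangle|\le C\omega\varepsilon_1,\qquad
\|P_{\mathcal T}\alpha\|\le C\varepsilon_1,\\
\min_{y\in\mathcal T}\|J\alpha+y\|_{B^{-1}}^2\ge\frac\tau{C\rho}.
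\end{gathered}
\end{equation}
Let $\mathcal B$ be the set of unit vectors $\beta\in W^\perp$ with
$|\langle\beta,v\rangle|\le C\varepsilon_1\|v\|$ for all $|\cG|^2$ exact vectors $v$ of this round.

To estimate these sets, let $\alpha$ be uniform on the sphere and let $M$ be symmetric.
With probability at least $1-3e^{-\ell}$,
\[
\bigl|\alpha^TM\alpha-\tr M/m\bigr|\le C(\sqrt\ell\,\|M\|_F+\ell\|M\|)/m .
\]
This is the Hanson--Wright inequality \citep{RV} for $M-(\tr M/m)I$ and a standard Gaussian vector $\zeta$,
combined with $\Pr[\|\zeta\|^2<m/2]\le e^{-m/16}$.
For psd $M$, the right side is at most $\tr M/(2m)+C\ell\|M\|/m$.

By \eqref{eq:elem} and \eqref{eq:small}, $\nu\varepsilon_1\le\omega$.
The choices $M=(J-\theta I)^2$, $J-\theta I$ and $P_{\mathcal T}$
therefore give the first three bounds in \eqref{eq:good}.
The last expression in \eqref{eq:good} is the quadratic form of $M=JB^{-1/2}\Pi B^{-1/2}J$,
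where $\Pi$ projects onto the orthogonal complement of $B^{-1/2}\mathcal T$.
Since $J^2B^{-1}=J(I-J)/\rho$, we have $\|M\|\le\nu/\rho$ and $\tr M\ge(m\tau-2r\nu)/\rho$.
The fourth bound now follows from \eqref{eq:small}.
Taking $M=vv^T$ handles $\mathcal B$.
Hence all these sets have measure at least $1-12|\cG|^2e^{-\ell}$.

\emph{Step 2: the cavity lemma applies.}
Condition on $\cF^k$.
For $x\in(QW)^\perp$ and $z\in W^\perp$, let
\[
\Phi(x,z)=\min_{w\in W}f_0(Qw+x)+g(w+z).
\]
This function is $\cF^k$-measurable.
Partial minimization preserves convexity and smoothness,
so $\nabla\Phi$ is $(1+L_g)$-Lipschitz and $\Phi-\|x\|^2/(2\kappa)$ is convex.
By Lemma~\ref{lem:cond}, the restriction $O$ of $Q^T$ to $(QW)^\perp$ is a Haar isometry onto $W^\perp$.
The minimizer of $\Phi(x,Ox)$ is $Q\xi$, and the partial gradient there is $Q\pi$.
By \eqref{eq:apriori}, $\|\xi\|+\|\pi\|\le5\kappa$.

The sets $Q\mathcal A_\rho$ are determined by $D$ and $QW$, and $\mathcal B$ is $\cF^k$-measurable.
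Apply Lemma~\ref{lem:cavity} to these sets and map its conclusion back by $Q^T$.
For large $C_2$, with probability at least $1-1/K$, either (a) holds,
or (b) holds with $\hat\alpha\in\mathcal A_\rho$ and $\hat\beta\in\mathcal B$.

Work on this event, and suppose that both conclusions of the present lemma fail.
Write $\varepsilon_0^2=c/\Gamma$, with $c\le1/16$.
The inequality $\cV^{k+1}>\cV^k-\varepsilon_0^2$ implies
$G^k-G^{k+1}\preceq\varepsilon_0^2(G^k+\eta^2I)$.
Since $G^k-G^{k+1}$ is the Gram matrix of $(P'\xi,P'\pi)$,
\begin{equation}\label{eq:stall}
\|P'(t_1\xi+t_2\pi)\|\le\varepsilon_0\bigl(\|t_1\xi+t_2\pi\|+\eta\|t\|\bigr)\qquad\text{for all }t\in\R^2 .
\end{equation}

\emph{Step 3: case (a) is impossible.}
Write $\pi=B\xi+y$ with $y\in\cS$.
Let $y_0=(1-t)\pi+t\xi$ and $M=(1-t)B+tI$.
Then
\[
\xi=M^{-1}y_0-(1-t)M^{-1}y,\qquad\pi=BM^{-1}y_0+tM^{-1}y .
\]
Both vectors are thus within $\kappa/K$ of $\cS_{t/(1-t)}$.
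The longer of the two, call it $h$, has $\|h\|\ge\epsilon/(17\sqrt\kappa)\ge10\kappa/K$.
By \eqref{eq:closure}, $\|P'h\|\ge(0.9\cdot\frac{\sqrt3}2-0.1)\|h\|>\|h\|/2$.
This contradicts \eqref{eq:stall}.

\emph{Step 4: four correlations.}
Now (b) holds and (a) fails.
Divide $\xi$, $\pi$ and the vectors of Lemma~\ref{lem:energy} by $\|\pi+\rho\xi\|\in[K^{-1},K^C]$,
so that $\alpha=\pi+\rho\xi$ is a unit vector.
The numbers $\rho$, $\theta$, $1-\theta$, $\tau$, $\nu$, $\omega$ and $\varepsilon_1$ all lie in $[K^{-C},K^C]$,
with $C$ independent of $C_1$.
For large $C_1$, errors of size $K^C\eta$ can therefore be absorbed in the bounds below.
In particular, $\alpha$ satisfies \eqref{eq:good} with a larger constant.

Since $\pi-B\xi\in\cS$, we have $\pi=J\alpha+\sigma$ for some $\sigma\in\cS_\rho$.
Put
\[
h=\pi-\theta\alpha=(J-\theta I)\alpha+\sigma .
\]
Both $\alpha$ and $h$ are combinations of $\xi$ and $\pi$.
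So \eqref{eq:stall} gives $\|P'\alpha\|\le2\varepsilon_0$ and $\|P'h\|\le\varepsilon_0(\|h\|+\omega)$.
By \eqref{eq:closure} and \eqref{eq:good},
\[
\tfrac{\sqrt3}2\|\sigma\|\le\|P'h\|+C\omega\le\varepsilon_0\|\sigma\|+C\omega .
\]
Hence $\|\sigma\|\le C\omega$.
Using \eqref{eq:good} again, $\|h\|\le C\omega$ and $|\langle\alpha,h\rangle|\le C\omega\varepsilon_1$.

By (b), $h$ is within $K^C\eta$ of a vector $t_1\hat\alpha+t_2\hat\beta$.
Since $|\langle\hat\alpha,\hat\beta\rangle|\le m^{-1/2}\le\varepsilon_1$,
the last two bounds give $|t_2|\le C\omega$ and $|t_1|\le C\omega\varepsilon_1$.

Let $x,u,v$ come from Lemma~\ref{lem:energy} for the grid pair $(\rho',\gamma)$.
Then $u\in\cS_{\rho'}\subset\mathcal T\cap W^{k+1}$, and $v$ is within $K^C\eta$ of the range of $P'$.
Using $\hat\beta\in\mathcal B$ for the last bound, we obtain
\begin{equation}\label{eq:four}
\begin{aligned}
|\langle u,\alpha\rangle|&\le C\varepsilon_1\|u\|,&
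|\langle u,h\rangle|&\le C\omega\varepsilon_0\|u\|,\\
|\langle v,\alpha\rangle|&\le2\varepsilon_0\|v\|+K^C\eta,\qquad&
|\langle v,h\rangle|&\le C\omega\varepsilon_1\|v\|.
\end{aligned}
\end{equation}

\emph{Step 5: the energy balance.}
Let $t=\rho'/\rho$.
From $\pi=\theta\alpha+h$ and $\rho\xi=(1-\theta)\alpha-h$,
\[
\rho'\xi-\pi=\bigl(t(1-\theta)-\theta\bigr)\alpha-(1+t)h,\qquad
\gamma\xi+\pi=\Bigl(\frac\gamma\rho(1-\theta)+\theta\Bigr)\alpha+\Bigl(1-\frac\gamma\rho\Bigr)h .
\]
The last two coefficients are at most $3\theta$ and $2/(1-\theta)$ in absolute value.
Insert these expressions and \eqref{eq:four} into \eqref{eq:energy}, and maximize over $\|u\|$ and $\|v\|$.
This gives
\[
\rho\|x^\star-x\|_H^2\le
C\Bigl[\frac{(t(1-\theta)+\theta)^2}t\,\varepsilon_1^2+\frac{(1+t)^2}t\,\omega^2\varepsilon_0^2
+\theta(1-\theta)\varepsilon_0^2+\frac{\omega^2\varepsilon_1^2}{\theta(1-\theta)}\Bigr]+K^C\eta .
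\]
There are three ranges for $\rho$.
\begin{itemize}
\item If $\rho\ge\mu_1$, then $t\in[\nu,2\nu]$ and $\theta\le\nu$.
\item If $\rho\le\mu_m$, then $t\in[1/\nu,2/\nu]$ and $1-\theta\le\nu$.
\item Otherwise $t\in[1,2]$ and $\nu=1$.
\end{itemize}
In each range the first two fractions are at most $9\nu$ and $9/\nu$.
In the other direction, $\pi+\rho'u\in J\alpha+\mathcal T$,
so \eqref{eq:diss} and \eqref{eq:good} bound the left side below by $\tau/C$.
Absorbing $K^C\eta$, and then using \eqref{eq:small} and Lemma~\ref{lem:spec}, we reach
\[
\tau\le C\bigl(\nu\varepsilon_1^2+\theta(1-\theta)\varepsilon_0^2\bigr)\le C(c_0+100c)\,\tau .
\]
This $C$ does not depend on $c_0$ or $c$, so small values of these constants give a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

If $d<4N$, then $W^T=\R^d$ and $\Theta_{1,1}=H$, so the output is within $\eta$ of $x^\star$.

Let $d\ge4N$.
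Since $T\le d$, the conclusion of Lemma~\ref{lem:descent} holds in all rounds
with probability at least $1-T/K\ge1-\delta$.
We always have $4\log\eta\le\cV^k\le2\log(K^2+1)$.
For large $C_3$, the Lyapunov function cannot fall by $c/\Gamma$ in each of $T$ rounds.
So in some round $\|\xi\|^2+\|\pi\|^2\le\epsilon^2/(144\kappa)$, and this remains true for $W^T$.

With $\rho=\gamma=1$, inequality \eqref{eq:energy} and Young's inequality give
\[
\|x^\star-x\|_H^2+\tfrac12\|u\|^2+\tfrac12\|v\|^2\le\|\xi\|^2+\|\pi\|^2 .
\]
Since $z_{1,1}=x-u+v$, it follows that
\[
\|z_{1,1}-x^\star\|\le(\sqrt\kappa+2)\frac\epsilon{12\sqrt\kappa}\le\frac\epsilon4 .
\]
The inexact solve adds at most $\eta\le\epsilon/4$, and smoothing adds at most $\epsilon/2$.

It remains to count operations.
In both cases $\dim W^T\le4N=\bigO(\Gamma^3\cL^5)$, and $|\cG|=\bigO(\cL)$.
Each basis vector needs one ridge solve per grid point.
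There are $T|\cG|^2+1$ steps, and by Lemma~\ref{lem:inner} each costs $\bigO(N^2\cL)$ proximal steps.
The remaining work involves only $d\times\bigO(N)$ and $\bigO(N)\times\bigO(N)$ matrices.
\qed

\section{Applications}\label{sec:apps}

\subsection{Regularized least squares}

\begin{corollary}\label{cor:ls}
Let $A=A_0Q$ with $Q$ Haar.
Fix $A_0$, a response $y$, a ridge parameter $\mu\ge0$ and a proper closed convex $g$.
Suppose the eigenvalues of $H=A^TA+\mu I$ are within a constant factor of a positive,
nonincreasing, log-convex sequence.
Then, with probability at least $1-\delta$, the minimizer of
\[
\tfrac12\|Ax-y\|^2+\tfrac\mu2\|x\|^2+g(x)
\]
can be found to accuracy $\epsilon R$ with $\mathrm{poly}(\cL)$ ridge solves,
proximal steps and leading eigenvectors.
\end{corollary}

\begin{proof}
A singular value decomposition of $A_0$ gives Assumption~\ref{as:haar}.
If $(\lambda_j)$ is log-convex, the numbers $\log(\lambda_j/\lambda_{j+1})$ are nonincreasing
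and sum to $\log\kappa$.
So the $j$th is at most $(\log\kappa)/j\le2\log\kappa\cdot\log(1+1/j)$.
Thus Assumption~\ref{as:decay} holds with $\chi=1$ and $s=\max\{1,2\log\kappa\}$.
A constant-factor distortion leaves $\Gamma=\bigO(\log2\kappa)$.
\end{proof}

The corollary covers the spectra $j^{-s}+\mu$ for $s>0$, and $e^{-aj^p}+\mu$ for $a>0$ and $0<p\le1$.
Its instances include the elastic net, nonnegative and semidefinite least squares, and nuclear norm regression.
There is no restriction on the sparsity or rank of the solution.

\subsection{Relatively smooth losses}

The next result uses a two-sided, fixed-metric form of the relative smoothness condition in \citet{FDSU}.

\begin{corollary}\label{cor:smooth}
Let $f(x)=\phi(Qx)$ with $Q$ Haar, where $\phi$ is a fixed $C^2$ function with
$D/\hat L\preceq\nabla^2\phi\preceq D$.
Let $D$ satisfy Assumption~\ref{as:decay}, and let $g$ be fixed, proper, closed and convex.
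Put $H=Q^TDQ$, and define $R$ with $b=-\nabla f(0)$.
With probability at least $1-\delta$, the minimizer of $f+g$ can be found to accuracy $\epsilon R$
with $\mathrm{poly}(\hat L\Gamma\cL)$ gradients of $f$, products with $H$, ridge solves,
proximal steps and leading eigenvectors.
\end{corollary}

\begin{proof}
Normalize $\lambda_1=R=1$.
As in \eqref{eq:apriori}, $\|x^\star\|\le2\kappa\hat L$.
The map that sends $x$ to the solution of \eqref{eq:prob} with $b=Hx-\nabla f(x)$
is a $(1-1/\hat L)$-contraction in $\|\cdot\|_H$ with fixed point $x^\star$.
Iterate it from $x^0=0$, with error at most $\epsilon/(2\hat L\sqrt\kappa)$ per iteration.
Then $\bigO(\hat L\log(2\kappa\hat L/\epsilon))$ iterations suffice.
The iterates satisfy $\|x^j\|\le5\kappa^2\hat L$, so every subproblem admits the scale $R=6\kappa^2\hat L$.

Solve the subproblems by Algorithm~\ref{alg}.
Start each from the previous subspace, enlarged first by $x^j$ and then by $b^j=Hx^j-\nabla f(x^j)$.
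Once $Qx^j$ is observed, $Qb^j=DQx^j-\nabla\phi(Qx^j)$ is known, so Lemma~\ref{lem:cond} still holds.
Each enlargement raises the dimension and the defect by at most two, and we count it as two rounds.
Choose $N$ in \eqref{eq:params} with $T$ replaced by the total number of rounds.
Then \eqref{eq:growth}, \eqref{eq:small} and the union bound hold for the whole run,
and the proof of Theorem~\ref{thm:main} applies to each subproblem.
\end{proof}

\section{Conclusion and future work}

Consider a quadratic whose spectrum decays polynomially or exponentially,
and which is randomly rotated relative to a convex regularizer.
We have shown that the composite problem then costs only polylogarithmically many ridge solves,
proximal steps and leading eigenvectors.
The two conditions singled out by \citet{FDSU}, with incoherence strengthened to a random rotation,
thus lower the complexity exponentially on power-law spectra.

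Several restrictions remain.
Assumption~\ref{as:haar} takes the response to be independent of the rotation,
so it does not cover noisy measurements of a fixed sparse signal.
We have not treated deterministic notions of incoherence,
or a Nystr\"om approximation in place of the exact leading eigenvectors.
It is also open whether a method with short memory can achieve a similar bound.

\appendix
\section{Proofs not appearing in the main paper}

\subsection{Proof of Lemma~\ref{lem:cavity}}\label{app:cavity}

For $w=(x,z)$, write $(p,q)=\nabla\Phi(w)$, and let $X=[x,\,p]$ and $Z=[z,\,-q]$ in $\R^{m\times2}$.
The optimality conditions read $Z=OX$.
The Hessian $\mathcal H=\nabla^2\Phi(w)$ exists, and is symmetric psd, for almost every $w$.

\paragraph{Step 1: a density for the solution.}
Let $\Xi=[\zeta_1,\zeta_2]$ have independent $N(0,\eta_1^2)$ entries, independent of $O$.
Here $\eta_1=\eta K^{-C'}$ for a large absolute constant $C'$.
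The equation $Z-OX=\Xi$ says that $z=Ox+\zeta_1$ and that $x$ minimizes
$\Phi(x,Ox+\zeta_1)+\langle\zeta_2,Ox\rangle$.
So it has a unique solution $w$.
By strong convexity and smoothness,
\begin{equation}\label{eq:close}
\|X-[\xi,\pi]\|_F+\|Z-O[\xi,\pi]\|_F\le K^C\|\Xi\|_F .
\end{equation}
Outside an event of probability $e^{-K}$, we have $\|\Xi\|_F\le2K\eta_1$.
If in addition (a) fails, then $w$ belongs to the deterministic set
\[
\mathcal R=\Bigl\{w:\ \|z\|,\|q\|\le2K,\quad
\min_{t\in[0,1]}\|tz-(1-t)q\|\ge\frac1{2K},\quad
\min_{O'}\|Z-O'X\|_F\le\frac1{8Km}\Bigr\},
\]
where $O'$ ranges over the orthogonal matrices.

The map $w\mapsto Z-OX$ is a Lipschitz bijection.
Its Jacobian has absolute value
\[
\mathcal J(O)=\det(U_O^T\mathcal HU_O),\qquad U_O=\begin{bmatrix}I\\O\end{bmatrix}.
\]
Let $\varphi$ be the density of $\Xi$.
By the change of variables formula for Lipschitz maps, $w$ has density
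\begin{equation}\label{eq:density}
\E_O\bigl[\varphi(Z-OX)\,\mathcal J(O)\bigr].
\end{equation}
In Steps 2 to 5, the point $w$ is fixed.

\paragraph{Step 2: decoupling the two factors.}
Let $O'$ be an independent Haar matrix.
There is a product $F$ of at most two reflections, depending only on $(O'X,OX)$, such that $FO'X=OX$.
Given $OX$, the law of $FO'$ is right-invariant under the stabilizer of $X$.
It is therefore the conditional law of $O$.

The matrices $U_{FO'}^T\mathcal HU_{FO'}$ and $U_{O'}^T\mathcal HU_{O'}$ differ by a matrix of rank at most four,
and both have spectrum in $[1/K,2K]$.
Hence $\mathcal J(FO')\le(2K^2)^4\mathcal J(O')$.
This gives $\E[\mathcal J(O)\mid OX]\le K^C\,\E\mathcal J(O)$, so \eqref{eq:density} is at most
\begin{equation}\label{eq:product}
K^C\cdot\E\varphi(Z-OX)\cdot\E\mathcal J(O).
\end{equation}

\paragraph{Step 3: the first factor.}
Let $a_m$ be the area of the unit sphere in $\R^m$, and put $\Delta=\sqrt{\det Z^TZ}$.
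The first expectation in \eqref{eq:product} is the density of $Y=OX+\Xi$ at $Z$.
This density is continuous and invariant under left rotations, so it has the form $\psi(Z^TZ)$.
By the polar formula for $m\times2$ matrices \citep[Theorems 2.1.14 and 2.1.15]{Muirhead},
the Gram matrix $G=Y^TY$ has density
\[
\tfrac14a_ma_{m-1}(\det G)^{(m-3)/2}\psi(G).
\]
To bound this density, rotate $X$ into the first two rows.
Three of the other rows then contribute to $G$ an independent $2\times2$ Wishart matrix
with three degrees of freedom.
Its density is at most $\eta_1^{-6}$, and so is that of $G$.
Therefore
\begin{equation}\label{eq:first}
\E\varphi(Z-OX)\le\frac{4\eta_1^{-6}}{a_ma_{m-1}}\,\Delta^{3-m}.
\end{equation}

\paragraph{Step 4: the second factor.}
Expand $\mathcal J(O)$ by the Cauchy--Binet formula.
An $m\times m$ minor of $U_O$ that uses $k$ rows of $O$ is, up to sign, a $k\times k$ minor of $O$.
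Distinct minors of $O$ are orthogonal in $L^2$, as one sees by changing the sign of a row or column.
Each has second moment $\binom mk^{-1}$.
Thus
\[
\E\mathcal J(O)=\sum_{k=0}^m\binom mk^{-1}M_k,
\]
where $M_k$ is the sum of the principal minors of $\mathcal H$
with $m-k$ indices in the first block and $k$ in the second.

All principal minors of $\mathcal H$ are nonnegative.
So for all $\rho,\gamma>0$,
\[
M_k\,\rho^k\gamma^{m-k}\le\det\bigl(\mathcal H+\diag(\rho I,\gamma I)\bigr).
\]
Take $t_k=(k+1)/(m+2)$, $\rho=t_kS$ and $\gamma=(1-t_k)S$.
The mode of the binomial law with parameters $(m,t_k)$ is $k$,
so $\binom mkt_k^k(1-t_k)^{m-k}\ge1/(m+1)$.
Hence, for every $S>0$,
\begin{equation}\label{eq:second}
\binom mk^{-1}M_k\le(m+1)\,S^{-m}\det\bigl(\mathcal H+\diag(\rho I,\gamma I)\bigr).
\end{equation}
For fixed $k$ and $S$, this determinant is the Jacobian of the Lipschitz bijection
\[
w\longmapsto(\alpha,\beta)=(p+\rho x,\ q+\gamma z).
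\]

\paragraph{Step 5: choosing the penalties.}
Let $w\in\mathcal R$.
If $\Delta=0$, then $q+\gamma z=0$ for some $\gamma>0$.
Such points lie in the image of the locally Lipschitz map
$(\alpha,\gamma)\mapsto(\nabla\Phi+\diag(I,\gamma I))^{-1}(\alpha,0)$, which has $m+1<2m$ variables.
They form a null set, so we assume $\Delta>0$.

Put $\alpha'=\rho z-q$.
By the definition of $\mathcal R$, we have $\|\alpha'\|\ge(1+\rho)/(2K)$ and
\begin{equation}\label{eq:frames}
\|\alpha'-O'\alpha\|\le\frac{\|\alpha'\|}{4m}\qquad\text{whenever }\|Z-O'X\|_F\le\frac1{8Km}.
\end{equation}
Let $\vartheta$ be the angle between $\alpha'$ and $\beta$.
Direct computation gives $\|\alpha'\|\|\beta\|\sin\vartheta=S\Delta$ and
\[
\Delta\cot\vartheta=t_k(1-t_k)S\|z\|^2+(2t_k-1)\langle z,q\rangle-\|q\|^2/S .
\]
The right side increases from $-\infty$ to $\infty$ with $S$.
So
\[
I_k(w)=\bigl\{S>0:|\cot\vartheta|\le1/(2\sqrt m)\bigr\}
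\]
is a nonempty interval.
Since $\|z\|,\|q\|\in[1/(2K),2K]$ and $\Delta\le\|z\|\|q\|$, it lies in $[K^{-C},K^C]$.
There the right side has derivative at most $K^C$, so $|I_k(w)|\ge K^{-C}\Delta$.

For $S\in I_k(w)$ we have $\sin^2\vartheta\ge1-1/(4m)$.
With \eqref{eq:frames}, this gives
\begin{equation}\label{eq:area}
(S\Delta)^{2-m}\le C(\|\alpha\|\|\beta\|)^{2-m},\qquad\|\alpha\|,\|\beta\|\le K^C .
\end{equation}

\paragraph{Step 6: integration.}
Let $\mathcal N_\rho$ be the set of pairs $(\alpha,\beta)$, with norms bounded as in \eqref{eq:area},
for which $\alpha/\|\alpha\|\notin\mathcal A_\rho$ or $\beta/\|\beta\|\notin\mathcal B$.
Call $w\in\mathcal R$ \emph{bad} if $(\alpha,\beta)\in\mathcal N_{t_kS}$
for every $k$ and almost every $S\in I_k(w)$.

For a bad $w$, average \eqref{eq:second} over $S\in I_k(w)$,
and combine the result with \eqref{eq:product}, \eqref{eq:first} and \eqref{eq:area}.
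The density at $w$ is then at most
\[
\frac{K^C\eta_1^{-6}}{a_ma_{m-1}}\sum_{k=0}^m\int_{K^{-C}}^{K^C}
\frac{\mathbf 1\{(\alpha,\beta)\in\mathcal N_{t_kS}\}}{(\|\alpha\|\|\beta\|)^{m-2}}\,
\det\bigl(\mathcal H+\diag(\rho I,\gamma I)\bigr)\,dS .
\]
Integrate over $w$, and for fixed $k$ and $S$ change variables to $(\alpha,\beta)$.
In polar coordinates,
\[
\int_{\mathcal N_\rho}(\|\alpha\|\|\beta\|)^{2-m}\,d\alpha\,d\beta\le K^Ca_m^2\,\delta_0 .
\]
Since $a_m\le Ca_{m-1}$, the probability that $w$ is bad is at most $K^C\eta^{-6}\delta_0$.

Finally, suppose that (a) fails, that $\|\Xi\|_F\le2K\eta_1$, and that $w$ is not bad.
Choose $k$ and $S\in I_k(w)$ with $(\alpha,\beta)\notin\mathcal N_\rho$, where $\rho=t_kS$.
Put $\hat\alpha=\alpha/\|\alpha\|$ and $\hat\beta=O^T\beta/\|\beta\|$.
The first inequality in (b) follows from \eqref{eq:close} when $C'$ is large.
For the second, \eqref{eq:frames} with $O'=O$ gives
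\[
|\langle\hat\alpha,\hat\beta\rangle|\le|\cos\vartheta|+\frac1{2m}\le\frac1{\sqrt m}.
\]
The third follows from the identity $-q=(1-t_k)\alpha'-t_k\beta$,
because $\|O\pi+q\|$ and $\|\alpha'-O\alpha\|$ are both at most $K^C\|\Xi\|_F$.
\qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We use a resisting oracle and a chain, following \citet{NY} and \citet{WS}.
Let $n=\lfloor d^{s/(s+2)}/8\rfloor\ge2$.
We may assume that the method makes exactly $n-2$ queries, and we regard its output as query $n-1$.

Let $E_1$ be the span of the first $4n$ coordinate vectors, and $E_2$ the span of those with index above $d/2$.
The eigenvalues of $H$ are at least $L=(4n)^{-s}$ on $E_1$ and at most $\mu=(d/2)^{-s}$ on $E_2$.
The choice of $n$ gives $\mu/L\le1/(64n^2)$.

Put $c_0=b$ and $e_0=e_n=0$.
We will choose unit vectors $e_1,\dots,e_{n-1}\in E_1$ and $c_1,\dots,c_n\in E_2$ that, together with $c_0$,
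are mutually orthogonal and $H$-orthogonal.
Let $g$ be the indicator of the span of the orthogonal vectors
\[
k_i=(c_{i-1}-e_{i-1})+(c_i+e_i),\qquad i=1,\dots,n .
\]
After query $j$, choose $e_j$ and $c_j$ orthogonal to the first $j$ query points, and choose $c_n$ last.
Each choice is subject to at most $3n$ linear constraints, so it is possible.
Query $j$ is then orthogonal to $k_i$ for all $i>j$.
Its projection is therefore determined by the vectors already chosen, and the answers are consistent.

Write $x^\star=\sum_it_ik_i$.
Optimality gives
\[
t_1=b^Tx^\star=\|x^\star\|_H^2=\max_{0\ne x\in\spn\{k_i\}}\frac{(b^Tx)^2}{\|x\|_H^2}\ge\frac1{8n\mu}>1,
\]
where we tested $x=\sum_ik_i$.
The coefficient of $e_i$ in $x^\star$ is $t_i-t_{i+1}$, so $L\sum_{i<n}(t_i-t_{i+1})^2\le t_1$.
Hence
\[
(t_i-t_1)^2\le nt_1/L\le8n^2(\mu/L)\,t_1^2\le t_1^2/8,
\]
and every $t_i$ is at least $t_1/2$.
The output is orthogonal to $c_{n-1}$, whereas $\langle c_{n-1},x^\star\rangle=t_{n-1}+t_n\ge t_1>1$.
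\qed

\end{document}
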